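\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\aggrevate}{\textsc{AggreVaTe}\xspace}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp Convergence of Value Aggregation Beyond Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value aggregation learns to imitate an expert by repeatedly refitting a policy to all the data collected so far. Cheng and Boots proved that the last policy converges when a stability constant $\theta$ is below one. Under the same assumptions, we determine the worst-case error of the last policy, up to universal constants, for every $\theta$ and every number of iterations $N$. In particular, the error still vanishes at $\theta=1$, at rate $1/\ln N$. We then show that convergence requires only that a one-sided constant $\kappa\le\theta$ be below one. However large $\theta$ is, the error is then $O(N^{-\min\{1,2-2\kappa\}})$, and this exponent is optimal. In stochastic problems the same rate holds up to logarithms, with high probability, from one sample per iteration and with no dependence on dimension.
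\end{abstract}

\section{INTRODUCTION}

In imitation learning (IL), the states on which a policy is tested depend on the policy itself. \textsc{DAgger} \citep{ross2011} and its generalization \aggrevate \citep{ross2014} handle this by running the current policy, adding the visited states to a dataset, and refitting. Regret analysis shows that some policy along the way is good, but the policy one would like to deploy is the last.

\citet{cheng2018} gave the basic guarantee for the last policy. If $\theta$ is the ratio of the sensitivity of the state distribution to the curvature of the loss, the error after $N$ iterations is $O(N^{2(\theta-1)})$. This bound does not decay when $\theta\ge1$. Their stochastic bound depends on the complexity of the policy class, and it vanishes only if the batch size grows.

The condition $\theta<1$ recurs in the dynamic regret analysis of IL \citep{lee2019,cheng2020} and in performative prediction \citep{perdomo2020,mendler2020}. Guarantees beyond it have come from changing the algorithm or its output. Gradient methods converge under strong monotonicity \citep{narang2023}. Halpern iteration treats $\theta=1$ and gives approximate solutions for $\theta>1$ \citep{diakonikolas2025,bravo2026}, where the general problem is PPAD-hard \citep{anagnostides2026}. Random mixtures of policies need no stability condition \citep{farina2026a}, and suitable mixtures can be collapsed to their mean when $\theta\le1$ \citep{farina2026b}. Under a $\chi^2$ notion of sensitivity, \citet{khorsandi2025} enlarge the stable range by a constant factor by refitting to the last two datasets. For the last policy of value aggregation itself, we know of no improvement on \citet{cheng2018}.

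In this paper we improve that guarantee without changing the algorithm. First, we find the worst-case error for all $\theta$ and $N$. Second, we replace the condition $\theta<1$ by a weaker one-sided condition $\kappa<1$, and we find the optimal exponent under it. Together, Theorems~\ref{th:main} and~\ref{th:lower} show that on compact policy classes the constants $\kappa\le\theta$ guarantee convergence \emph{if and only if} $\kappa<1$ or $\theta\le1$. Third, Theorem~\ref{th:stoch} removes both the growing batch size and the complexity term in stochastic problems. Section~\ref{sec:reg} shows that unstable problems consequently need less regularization.

\section{PROBLEM SETUP}

Consider a decision problem with horizon $T$, expected total cost $J$, and an expert $\pi^*$ whose advantage function at time $t$ is $A_{\pi^*|t}$. Policies $\pi_x$ are indexed by a nonempty closed convex subset $\XX$ of a Banach space. Let $d_y$ be the law of $(s_t,t)$ when $\pi_y$ is run and $t$ is uniform over the horizon, and put
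\[
F(y,x)=\E_{(s,t)\sim d_y}\E_{a\sim\pi_x}[A_{\pi^*|t}(s,a)].
\]
The performance difference lemma \citep{kakade2002} states that $J(\pi_x)=J(\pi^*)+TF(x,x)$. We use only the following properties of $F$, which are those assumed by \citet{cheng2018}.

\begin{assumption}\label{as:convex}
Each $F(y,\cdot)$ is differentiable, $G$-Lipschitz, and $\alpha$-strongly convex:
$F(y,x')\ge F(y,x)+\langle\nabla_2F(y,x),x'-x\rangle+\frac\alpha2\norm{x'-x}^2$.
\end{assumption}

\begin{assumption}\label{as:beta}
For some $\beta>0$ and all $x,y,y'\in\XX$, $\norm{\nabla_2F(y,x)-\nabla_2F(y',x)}_*\le\beta\norm{y-y'}$.
\end{assumption}

The stability constant is $\theta=\beta/\alpha$. Integrating Assumption~\ref{as:beta} along segments shows that
\begin{equation}\label{eq:cross}
F(y,\cdot)-F(y',\cdot)\ \text{ is $\beta\norm{y-y'}$-Lipschitz.}
\end{equation}
Define the best response and the \emph{error} of a policy by
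\[
b(x)=\argmin_{u\in\XX}F(x,u),\qquad \rho(x)=F(x,x)-F(x,b(x)).
\]
Minimizers exist because strong convexity makes minimizing sequences Cauchy. A fixed point of $b$ is an \emph{equilibrium}. With the approximation error $\tilde\epsilon=\sup_x\min_uF(x,u)$, we have
\[
J(\pi_x)\le J(\pi^*)+T\bigl(\tilde\epsilon+\rho(x)\bigr),
\]
so we state our results for $\rho$. Assumption~\ref{as:convex} implies $\operatorname{diam}\XX\le2G/\alpha$ and $\rho\le G^2/(2\alpha)$. The letters $c,C$ denote positive universal constants that may change from line to line.

\section{VALUE AGGREGATION}\label{sec:va}

Starting from any $x_1\in\XX$, \aggrevate sets
\[
f_n=F(x_n,\cdot),\qquad \bar f_n=\frac1n\sum_{k=1}^nf_k,\qquad x_{n+1}=\argmin_{x\in\XX}\bar f_n(x).
\]

Every $F$ satisfying our assumptions comes from an IL problem, in the following sense. Take two stages, action set $\XX$, the transition $s_2=a_1$, and the policies $a_1=a_2=x$. Let the first stage be free and let the second cost $2[F(s_2,a_2)-F(s_2,b(s_2))]$. An expert who plays $b(s_2)$ has value zero, so this problem has the objective $F(y,x)-F(y,b(y))$. It has the same iterates, constants and error as $F$, and $\tilde\epsilon=0$. We may therefore describe examples by $F$ alone.

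\section{IS CONTRACTION NECESSARY?}\label{sec:example}

The condition $\theta<1$ makes $b$ a contraction. It limits how far the data can move the best response, regardless of the direction of the move.

\paragraph{A Motivating Example}
We take the scalar example of \citet{cheng2018} into the plane. Let $\XX$ be the unit disc in $\mathbb C$ and let $F_\omega(y,x)=\frac12|x-\omega y|^2$ for some $\omega\in\mathbb C$. Then $\alpha=1$, $\theta=|\omega|$ and $G\le1+|\omega|$. As long as the points $\omega x_n$ stay in the disc, $x_{n+1}=\frac\omega n\sum_{k\le n}x_k$, and so
\begin{equation}\label{eq:example}
x_{n+1}=\Bigl(1+\frac{\omega-1}n\Bigr)x_n,\qquad \rho(x_n)=\tfrac12|1-\omega|^2|x_n|^2 .
\end{equation}
Start from a small $x_1\ne0$. For $\omega=-10$ the iterates reach the optimal policy $0$, although $\theta=10$. For $\omega=1+i$ they circle forever, although $\theta$ is only $\sqrt2$. For $\omega=e^{i\phi}\neq1$ they converge, with error roughly $\phi^2N^{-\phi^2}$ for small $\phi$, and the worst angle gives about $1/\ln N$. Thus convergence here depends on $\operatorname{Re}\omega$, and the case $\theta=1$ has a rate of its own. We show next that both observations extend to general losses and norms.

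\section{THEORETICAL ANALYSIS}

\subsection{Previous Result}

\begin{theorem}[{\citealp[Theorem 2]{cheng2018}}]\label{th:old}
Under Assumptions~\ref{as:convex} and~\ref{as:beta} with $\theta\le1$,
\[
F(x_N,x_N)\le\tilde\epsilon+\frac{(\theta e^{1-\theta}G)^2}{2\alpha}N^{2(\theta-1)},
\]
and $\{x_n\}$ converges if $\theta<1$.
\end{theorem}

For $\theta>1$ their bound grows with $N$. Their example of such growth has an unbounded domain, which Assumption~\ref{as:convex} excludes.

\subsection{A One-Sided Stability Constant}

\begin{assumption}\label{as:kappa}
For some $\kappa\ge0$ and all $x,y\in\XX$,
\[
F(x,y)+F(y,x)-F(x,x)-F(y,y)\le\kappa\alpha\norm{x-y}^2 .
\]
\end{assumption}

This adds no restriction, since by \eqref{eq:cross} it holds with $\kappa=\theta$. It can hold with a much smaller constant: $F_\omega$ has $\kappa=\max\{0,\operatorname{Re}\omega\}$. The case $\kappa=0$ is the usual monotonicity of the bifunction $F(x,y)-F(x,x)$ \citep[see][]{cheng2020}. When $\kappa<1$, the map $x\mapsto\nabla_2F(x,x)$ is strongly monotone, which is the standard hypothesis for gradient methods. In that case we write
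\[
\gamma=\min\{1,\,2-2\kappa\}.
\]

\subsection{Guarantee on the Last Policy}

Define
\[
\Phi(\theta,N)=
\begin{cases}
\theta^2\Bigl((1-\theta)^2+\dfrac1{\ln N}\Bigr)N^{2(\theta-1)},&\theta\le1,\\[2ex]
\min\Bigl\{1,\ \theta-1+\dfrac1{\ln N}\Bigr\},&\theta>1.
\end{cases}
\]

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:convex}--\ref{as:kappa}, \aggrevate satisfies the following.
\begin{enumerate}
\item[(a)] For every $\theta$ and every $N\ge2$, $\ \rho(x_N)\le C\frac{G^2}\alpha\Phi(\theta,N)$.
\item[(b)] If $\kappa<1$, then for every $\theta$ and every $N\ge2$, $\ \rho(x_N)\le C\frac{G^2}\alpha\,\theta^2\ln(2+\theta)\,N^{-\gamma}$.
\item[(c)] If $\kappa<1$, there is a unique equilibrium and $\{x_n\}$ converges to it. If $\theta=1$ and $\XX$ is compact, $\{x_n\}$ converges to an equilibrium.
\end{enumerate}
\end{theorem}

For $\theta\le1$, part (a) improves Theorem~\ref{th:old} by a factor of order $(1-\theta)^2+1/\ln N$. For $\theta>1$, it shows that the asymptotic error is only $O((\theta-1)G^2/\alpha)$. Part (b) gives a polynomial rate for arbitrarily large $\theta$. It also improves the exponent of Theorem~\ref{th:old} whenever $\max\{\kappa,1/2\}<\theta<1$. The next theorem, proved in Appendix~\ref{app:lower}, shows that each part is sharp.

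\begin{theorem}\label{th:lower}
There are problems satisfying Assumptions~\ref{as:convex}--\ref{as:kappa}, with $\XX$ compact, that have the following properties.
\begin{enumerate}
\item[(a)] For each $\theta>0$ and $N\ge2$, some planar problem has $\rho(x_N)\ge c\frac{G^2}\alpha\Phi(\theta,N)$.
\item[(b)] For each $\kappa\in[0,1)$ and $\nu>\gamma$, some problem in a Hilbert space has $\rho(x_N)=\Omega(N^{-\nu})$. If $\kappa\ge1/2$, one can take $\nu=\gamma$.
\item[(c)] For each $\theta>1$, there is a planar problem with $\kappa=1$ on which $\{x_n\}$ does not converge.
\end{enumerate}
\end{theorem}

The closest antecedent of Theorem~\ref{th:main}(a) is in fixed-point theory. If $F(y,x)=\frac12\norm{x-b(y)}^2$ in a Hilbert space, \aggrevate is the Krasnosel'ski\u{\i}--Mann iteration with steps $1/n$. In that special case the upper bound at $\theta=1$ follows from \citet{cominetti2014}, who settled a conjecture of \citet{baillon1996}. \citet{bravo2026} give tight recursive bounds for such iterations with any Lipschitz constant. For general losses $x_{n+1}$ is not an average of best responses, so these theorems do not apply. We do borrow their idea of bounding all pairwise distances recursively, and the connection with Bernoulli sums found by \citet{cominetti2014}.

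\subsection{Proof of Theorem~\ref{th:main}}

Multiplying the norm by $\alpha/G$ and $F$ by $\alpha/G^2$ preserves $\theta$, $\kappa$ and the iterates. We thus assume $\alpha=G=1$, so that $\beta=\theta$ and $\operatorname{diam}\XX\le2$. We begin with two standard estimates.

\begin{lemma}\label{lm:basic}
Let $h,g$ be differentiable and $1$-strongly convex on $\XX$, with minimizers $x,x'$.
\begin{enumerate}
\item[(i)] If $g-h$ is $\sigma$-Lipschitz, then $\norm{x-x'}\le\sigma$ and $g(x)-g(x')\le\sigma^2/2$.
\item[(ii)] Let $\eta\in[0,1]$ and let $x^+$ minimize $h^+=(1-\eta)h+\eta g$. If $g$ or $g-h$ is $\sigma$-Lipschitz, then for all $u\in\XX$,
\[
h^+(u)-h^+(x^+)\le(1-\eta)\bigl(h(u)-h(x)\bigr)+\eta\bigl(g(u)-g(x)\bigr)+\eta^2\sigma^2/2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
With $t=\norm{x-x'}$, we have $t^2/2\le g(x)-g(x')\le h(x)-h(x')+\sigma t\le\sigma t-t^2/2$, which gives (i). Part (ii) is equivalent to $h^+(x)-h^+(x^+)\le\eta^2\sigma^2/2$. If $g-h$ is $\sigma$-Lipschitz, this is (i) for $h$ and $h^+$. If $g$ is $\sigma$-Lipschitz, put $t=\norm{x^+-x}$. Then $h(x^+)\ge h(x)+t^2/2$ and $g(x^+)\ge g(x)-\sigma t+t^2/2$, so $h^+(x)-h^+(x^+)\le\eta\sigma t-t^2/2\le\eta^2\sigma^2/2$.
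\end{proof}

By (i) and \eqref{eq:cross}, $b$ is $\theta$-Lipschitz. Following \citet{cheng2018}, let
\[
S_n=\frac1{n-1}\sum_{k=1}^{n-1}\norm{x_n-x_k}\qquad(n\ge2).
\]
The function $f_n-\bar f_{n-1}$ is $\theta S_n$-Lipschitz, so (i) gives
\begin{equation}\label{eq:S}
\rho(x_n)\le\tfrac12\theta^2S_n^2,\qquad\norm{x_n-b(x_n)}\le\theta S_n,\qquad\norm{x_{n+1}-x_n}\le\theta S_n/n .
\end{equation}
Our task is to bound $S_N$ sharply.

\paragraph{Bounds in terms of $\theta$}
Put $d(m,n)=\norm{x_{m+1}-x_{n+1}}$ for $m,n\ge0$. For $1\le m<n$,
\[
\bar f_n-\bar f_m=\frac1{mn}\sum_{i=0}^{m-1}\sum_{j=m}^{n-1}(f_{j+1}-f_{i+1}).
\]
Hence Lemma~\ref{lm:basic}(i) and \eqref{eq:cross} give
\begin{equation}\label{eq:rec}
d(m,n)\le\theta\,(Pd)(m,n),\qquad\text{where }(PA)(m,n)=\frac1{mn}\sum_{i=0}^{m-1}\sum_{j=m}^{n-1}A(i,j).
\end{equation}
If $A$ is antisymmetric, the inner sum can be extended to all $0\le j<n$ without changing $PA$. On such functions $P$ moves the two indices independently, a cancellation in the spirit of \citet{karlin1959}.

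Accordingly, consider the Markov chain on $\mathbb Z$ that jumps from $n\ge1$ to a uniform point of $\{0,\dots,n-1\}$, and from $n\le0$ to $n-1$. Let $K_n$ be the time it takes to reach $0$ from $n\ge0$.

\begin{lemma}\label{lm:chain}
Let $n=N-1\ge1$ and let $(Z_k)$ be the chain with $Z_0=n$. Then
\begin{enumerate}
\item[(i)] $\E\,\theta^{K_n}\le2\theta N^{\theta-1}$ for $0<\theta\le1$;
\item[(ii)] $\Pr(K_n=k)\le\sqrt{2/\ln N}$ for all $k$;
\item[(iii)] $\Pr(Z_k\ge j>Z_{k+1})\le\max\{\sqrt{2/\ln N},\,1/\sqrt{\pi k}\}$ for all $k\ge1$ and $j\in\mathbb Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $0\le j<n$. Given the part of the path above $j$, the next state is uniform on $\{0,\dots,j\}$. So these states $j$ are visited independently, with probabilities $1/(j+1)$. In particular $K_n$ is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1n$. Therefore $\E\,\theta^{K_n}=\theta\prod_{k=2}^n(1-\frac{1-\theta}k)\le\theta(N/2)^{\theta-1}$, which gives (i).

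In (ii) we may assume $\ln N\ge2$. Then $s^2=\operatorname{Var}K_n\ge\frac12\sum_{k=2}^n\frac1k\ge\frac14\ln N$. For $|t|\le\pi$ and $q\in[0,1]$,
\[
|1-q+qe^{it}|^2=1-4q(1-q)\sin^2(t/2)\le e^{-4q(1-q)t^2/\pi^2}.
\]
Fourier inversion gives $\Pr(K_n=k)\le\frac1{2\pi}\int_{\mathbb R}e^{-2s^2t^2/\pi^2}dt=\sqrt{\pi/8}/s\le\sqrt{2/\ln N}$.

In (iii), if $j\le0$ the event forces $Z_k=j$, hence $K_n=k+j$, and (ii) applies. If $j\ge1$, the event says that exactly $k$ of the states $j,\dots,n-1$ are visited. Each is visited with some probability $q\le1/2$, and a Bernoulli$(q)$ variable is distributed as the product of independent Bernoulli$(2q)$ and Bernoulli$(1/2)$ variables. The number of visits is thus a mixture of Binomial$(M,1/2)$ laws. Finally, $\max_M\binom Mk2^{-M}=\binom{2k}k4^{-k}\le1/\sqrt{\pi k}$.
\end{proof}

\begin{proposition}\label{pr:sub}
If $\theta\le1$, then $S_N\le4\bigl(1-\theta+\sqrt{8/\ln N}\bigr)N^{\theta-1}$.
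\end{proposition}
\begin{proof}
Let $\psi(k,l)=\theta^{\min\{k,l\}}\sgn(l-k)$, with $\sgn0=0$. Let $A(m,n)=\E\,\psi(K_m,K_n')$, where the prime denotes an independent chain. Then $A$ is antisymmetric and $A(0,n)=1$ for $n\ge1$. Since $\psi(k+1,l+1)=\theta\psi(k,l)$, conditioning on the first jump of each chain gives $A=\theta PA$ for $1\le m<n$. By \eqref{eq:rec} and induction on $m$, we get $d(m,n)\le2A(m,n)$ for $0\le m<n$.

Take $n=N-1$ and write $K,K'$ for $K_n,K_n'$. Using $\E\,\psi(K,K')=0$,
\[
\theta S_N\le\frac{2\theta}n\sum_{i=0}^{n-1}A(i,n)=2\theta\,\E\,\psi(K-1,K')=2\,\E\bigl[\psi(K,K'+1)-\psi(K,K')\bigr].
\]
The bracket equals $0$ if $K<K'$, equals $\theta^{K'}$ if $K\in\{K',K'+1\}$, and equals $(1-\theta)\theta^{K'}$ otherwise. Hence
\[
\theta S_N\le2\,\E[\theta^{K'}]\Bigl(1-\theta+2\max_k\Pr(K=k)\Bigr),
\]
and Lemma~\ref{lm:chain}(i),(ii) complete the proof.
\end{proof}

For $\theta>1$ we stop the chains before the powers of $\theta$ become large.

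\begin{proposition}\label{pr:super}
If $1<\theta\le2$, then $S_N\le4e\max\{\sqrt{2/\ln N},\sqrt{\theta-1}\}$.
\end{proposition}
\begin{proof}
Let $A_k(m,n)=\E\sgn(Z_k'-Z_k)$ for independent chains with $Z_0=m$ and $Z_0'=n$. Each $A_k$ is antisymmetric, so $A_{k+1}=PA_k$ for $1\le m<n$. We have $A_0(m,n)=1$ for $m<n$. Also $A_k(0,n)=1$ for $n\ge1$, since then $Z_k=-k<Z_k'$. By \eqref{eq:rec} and induction on $k$, we get $d(m,n)\le2\theta^kA_k(m,n)$ for $0\le m<n$.

Now start both chains at $n=N-1$. Averaging over $m<n$ gives
\[
S_N\le2\theta^k\,\E\sgn(Z_k'-Z_{k+1})=2\theta^k\,\E\bigl[\sgn(Z_k'-Z_{k+1})-\sgn(Z_k'-Z_k)\bigr].
\]
Given $Z_k'=a$, the bracket equals $\sum_{j\in\{a,a+1\}}\mathbf 1\{Z_k\ge j>Z_{k+1}\}$. Apply Lemma~\ref{lm:chain}(iii) with $k=\lfloor1/(\theta-1)\rfloor$, for which $\theta^k\le e$ and $1/(\pi k)\le\theta-1$.
\end{proof}

\paragraph{Bounds in terms of $\kappa$}
Assumption~\ref{as:kappa} does not control pairwise distances, so we track the aggregated loss of an equilibrium instead. Using an equilibrium as a comparator is also central to \citet{cheng2020}. If $\kappa<1$ and $u$ is an equilibrium, then $F(u,x)-F(u,u)\ge\frac12\norm{x-u}^2$, and Assumption~\ref{as:kappa} gives
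\begin{equation}\label{eq:drift}
F(x,u)-F(x,x)\le\bigl(\kappa-\tfrac12\bigr)\norm{x-u}^2\le\tfrac{1-\gamma}2\norm{x-u}^2 .
\end{equation}

\begin{proposition}\label{pr:kappa}
If $\kappa<1$, then $S_N^2\le C\ln(2+\theta)N^{-\gamma}$.
\end{proposition}
\begin{proof}
Restrict the problem to the convex hull of $x_1,\dots,x_N$. Its best response is continuous by Lemma~\ref{lm:basic}(i), so Brouwer's theorem gives an equilibrium $u$ of the restricted problem. Then \eqref{eq:drift} holds at $x_1,\dots,x_N$. Let
\[
V_n=\bar f_n(u)-\bar f_n(x_{n+1})\ge\tfrac12\norm{x_{n+1}-u}^2 .
\]
Put $\sigma_1=1$ and $\sigma_n=\min\{1,\theta S_n\}$ for $n\ge2$. We have $V_1\le1/2$. For $2\le n\le N$, \eqref{eq:drift} gives $f_n(u)-f_n(x_n)\le(1-\gamma)V_{n-1}$, so Lemma~\ref{lm:basic}(ii) yields
\[
V_n\le\Bigl(1-\frac\gamma n\Bigr)V_{n-1}+\frac{\sigma_n^2}{2n^2}.
\]
Since $\prod_{j=k+1}^n(1-\gamma/j)\le\bigl(\frac{k+1}{n+1}\bigr)^\gamma$, it follows that
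\[
2V_n\le Q_\gamma(n+1)^{-\gamma},\qquad\text{where }Q_\gamma=\sum_{k\ge1}\frac{\sigma_k^2(k+1)^\gamma}{k^2}\ge1 .
\]
Together with $\norm{x_1-u}\le2$, this gives $\norm{x_n-u}\le2\sqrt{Q_\gamma}\,n^{-\gamma/2}$ for all $n\le N$. By the triangle inequality,
\begin{equation}\label{eq:Q}
S_N\le2\sqrt{Q_\gamma}\bigl(N^{-\gamma/2}+2(N-1)^{-\gamma/2}\bigr)\le8\sqrt{Q_\gamma}\,N^{-\gamma/2}.
\end{equation}
This holds for every $N\ge2$, and $Q_\gamma$ depends on neither $N$ nor $u$.

If $\gamma\le1/2$, then $Q_\gamma\le\sqrt2\sum_kk^{-3/2}<4$. If $\gamma>1/2$, then \eqref{eq:drift}, and hence \eqref{eq:Q}, also holds with $1/2$ in place of $\gamma$. So $\sigma_k^2\le\min\{1,256\,\theta^2k^{-1/2}\}$ for $k\ge2$. Splitting the sum at $k=(2+\theta)^4$ gives $Q_\gamma\le2\sum_k\sigma_k^2/k\le C\ln(2+\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (a) follows from \eqref{eq:S} and Propositions~\ref{pr:sub} and~\ref{pr:super} when $\theta\le2$, and from $\rho\le1/2$ when $\theta>2$. Part (b) follows from \eqref{eq:S} and Proposition~\ref{pr:kappa}.

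In both cases of (c) we have $S_n\to0$. By \eqref{eq:S} and the continuity of $b$, every limit point of $\{x_n\}$ is an equilibrium. If $\kappa<1$, then $\sum_n\theta S_n/n<\infty$, so the sequence is Cauchy. For two equilibria $x,y$, the left side of Assumption~\ref{as:kappa} is at least $\norm{x-y}^2$, which forces $x=y$.

If $\theta=1$ and $\XX$ is compact, we adapt the monotonicity argument used for averaged iterations \citep{ishikawa1976}. Let $x^\star$ be a limit point and put $\mu_n=\frac1n\sum_{k\le n}\norm{x_k-x^\star}$. Lemma~\ref{lm:basic}(i), applied to $\bar f_n$ and $F(x^\star,\cdot)$, gives $\norm{x_{n+1}-x^\star}\le\mu_n$. Thus $\mu_n$ is nonincreasing. Also $\mu_{n-1}\le S_n+\norm{x_n-x^\star}$, which tends to zero along a subsequence. Hence $\mu_n\to0$ and $x_n\to x^\star$.
\end{proof}

\subsection{Stochastic Problems}

We return to general $\alpha$ and $G$. Suppose that in iteration $n$ the learner sees a random loss $g_n$, such as the loss on a single sampled state. Let $\FF_n$ be the history through iteration $n$. We assume that $g_n$ is almost surely differentiable, $\alpha$-strongly convex and $G$-Lipschitz, and that $\E[g_n(x)\mid\FF_{n-1}]=F(x_n,x)$. For $p\ge1$, the update is
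\[
h_n=(1-\eta_n)h_{n-1}+\eta_ng_n,\qquad\eta_n=\frac p{n+p-1},\qquad x_{n+1}=\argmin_{x\in\XX}h_n(x),
\]
with $h_1=g_1$. The choice $p=1$ is \aggrevate. Larger $p$ gives iteration $n$ a weight of order $n^{p-1}$. Polynomial weights were used in IL by \citet{cheng2019}.

\begin{theorem}\label{th:stoch}
Suppose Assumptions~\ref{as:convex}--\ref{as:kappa} hold with $\kappa<1$, and let $x^\star$ be the equilibrium. Let $p\in\{1,2/\gamma\}$ and put
\[
r_N=N^{-\gamma}\sum_{k=1}^Nk^{\gamma-2}\quad\text{if }p=1,\qquad r_N=\frac4{\gamma^2N}\quad\text{if }p=\frac2\gamma .
\]
For $N\ge2$ and $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:
\[
\norm{x_N-x^\star}^2\le\frac{32G^2}{\alpha^2}\,r_N\ln\frac e\delta,
\qquad
\rho(x_N)\le C(1+\theta)^3\frac{G^2}\alpha\,r_N\ln N\,\ln\frac{3N}\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:stoch}. With one sample per iteration, \aggrevate therefore has error $\tilde O(N^{-\gamma})$, and the exponent is optimal by Theorem~\ref{th:lower}(b). Reweighting gives $\tilde O(1/N)$ for every $\kappa<1$, which is the rate of estimating a mean. By comparison, with a fixed batch size $m_0$, Theorem~4 of \citet{cheng2018} retains a term of order $1/m_0$ that grows with the covering complexity of $\XX$.

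\section{REGULARIZATION}\label{sec:reg}

\citet{cheng2018} stabilize a problem by adding $\lambda R$ to each loss, with $\lambda>\theta-1$. Our results show that $\lambda>\kappa-1$ suffices. Let $R$ be a fixed differentiable, $\alpha$-strongly convex, $G$-Lipschitz function. Adding $\lambda R$ multiplies $\alpha$ and $G$ by $1+\lambda$ and divides $\theta$ and $\kappa$ by $1+\lambda$. Put $\tilde\gamma=\min\{1,2-2\kappa/(1+\lambda)\}$. Below, $\rho$ is still the error in the original problem.

\begin{corollary}
Let $\kappa\ge1$. In a deterministic problem with $\lambda>\kappa-1$, the regularized iterates converge and
\[
\rho(x_N)\le2\lambda^2G^2/\alpha+O(N^{-\tilde\gamma}).
\]
In a stochastic problem with $1+\lambda=\kappa(1+N^{-1/4})$ and $p=2/\tilde\gamma$, with probability at least $1-\delta$,
\[
\rho(x_N)\le4(\kappa-1)^2G^2/\alpha+O\bigl(N^{-1/2}\ln N\ln(3N/\delta)\bigr).
\]
\end{corollary}
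\begin{proof}
Let $\tilde\rho$ be the error in the regularized problem. Since $\frac\alpha2\norm{x-b(x)}^2\le\rho(x)$,
\[
\rho(x)\le\tilde\rho(x)+\lambda G\norm{x-b(x)}\le\tilde\rho(x)+\tfrac12\rho(x)+\lambda^2G^2/\alpha .
\]
The first claim follows from Theorem~\ref{th:main}. For the second, use Theorem~\ref{th:stoch} with $\tilde\gamma\ge N^{-1/4}$ and $\lambda^2\le2(\kappa-1)^2+2\kappa^2N^{-1/2}$.
\end{proof}

\section{CONCLUSION}

We have determined the worst-case error of the last policy of value aggregation as a function of $\theta$ and $N$, and identified the pairs $(\kappa,\theta)$ that guarantee convergence. A sensitive state distribution does not prevent convergence as long as $\kappa<1$, and one sample per iteration is then enough. Our lower bounds concern uniform aggregation, and other update rules can be faster. We have not determined the best dependence on $\theta$ in Theorems~\ref{th:main}(b) and~\ref{th:stoch}, the best logarithmic factors in Theorem~\ref{th:stoch}, or the behavior of the unregularized stochastic iteration at $\kappa=\theta=1$.

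\appendix

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{Planar Examples}

We use $F_\omega$ from Section~\ref{sec:example} with $|\omega|\le\min\{\theta,\sqrt2\}$, so we may take $\alpha=1$, $\beta=\theta$ and $G=3$.

\paragraph{Part (a) for $\theta\le1$}
Let $x_1=1$ and $\omega=\theta e^{i\phi}$, where $1-\cos\phi=\tau:=\bigl(4\sum_{k\le N}1/k\bigr)^{-1}$. Then \eqref{eq:example} holds for all $n$, and $|x_2|=\theta$. For $k\ge2$,
\[
\Bigl|1+\frac{\omega-1}k\Bigr|^2=\frac{(k-1+\theta)^2-2(k-1)\theta\tau}{k^2}\ge\Bigl(1-\frac{1-\theta}k\Bigr)^2\Bigl(1-\frac{2\tau}{k-1}\Bigr).
\]
We have $1-\frac{1-\theta}k\ge(1-\frac1k)^{1-\theta}$ and $\prod_{k=2}^{N-1}(1-\frac{2\tau}{k-1})\ge\frac12$. Hence $|x_N|^2\ge\frac12\theta^2N^{2(\theta-1)}$. Treating $\theta\ge1/2$ and $\theta<1/2$ separately,
\[
|1-\omega|^2=(1-\theta)^2+2\theta\tau\ge c\bigl((1-\theta)^2+1/\ln N\bigr).
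\]
Now \eqref{eq:example} gives $\rho(x_N)\ge c\,\Phi(\theta,N)$.

\paragraph{Part (a) for $\theta>1$, and part (c)}
Let $x_1=1/3$ and $\omega=1+is$, where $s=\min\{1,\sqrt{\theta^2-1}\}$. This problem has $\kappa=1$. Since $\prod_{k\ge1}(1+k^{-2})=\sinh(\pi)/\pi<4$, induction in \eqref{eq:example} gives $1/3\le|x_n|\le2/3$ and $|\omega x_n|<1$. Thus $\rho(x_n)\ge s^2/18$ for all $n$. The previous example with $|\omega|=1$ is also admissible, and it gives $\rho(x_N)\ge c/\ln N$. The larger of these two bounds proves (a). The argument of $x_n$ increases by $\arctan(s/n)$ at step $n$. These increments tend to zero and have infinite sum, which proves (c).

\paragraph{Part (b) for $\kappa\ge1/2$}
With $\omega=\kappa$ and $x_1=1$, the first computation gives $\rho(x_N)\ge\frac12\kappa^2(1-\kappa)^2N^{-\gamma}$.

\subsection{Part (b) for $\kappa<1/2$}

Here $\gamma=1$, and it suffices to construct an example with $\kappa=0$. Fix $0<\epsilon\le1/40$. In $\ell_2$, with coordinates $x[j]$ for $j\ge0$ and the convention $y[-1]=0$, let
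\begin{gather*}
\XX=\Bigl\{x:\ x[j]=2^{-j}w_j,\ w_j\ge0,\ \textstyle\sum_jw_j\le1\Bigr\},\\
F(y,x)=\frac\epsilon2\norm x^2+\frac12\sum_{j\ge0}\bigl(y[j+1]-y[j-1]\bigr)x[j].
\end{gather*}
The set $\XX$ is compact and convex. The bilinear term is skew-symmetric with norm at most one. So the assumptions hold with $\alpha=\epsilon$, $\beta=1$, $G=2$ and $\kappa=0$. Moreover $\rho(x)\ge F(x,x)-F(x,0)=\frac\epsilon2\norm x^2$. Start from $x_1=(1,0,0,\dots)$. We will show that the iterates need nearly $4^j$ steps to reach coordinate $j$.

Let $M_j=M_j(n)=\sum_{k\le n}w_j(x_k)$, with $M_{-1}=0$. The derivative of $n\bar f_n$ with respect to $w_j$ at $x_{n+1}$ is
\[
D_j=4^{-j}\bigl(\epsilon nw_j+M_{j+1}/4-M_{j-1}\bigr).
\]
Call $j$ \emph{active} at step $n$ if $w_j(x_{n+1})>0$. By optimality, an active $j$ has $D_j\le0$ and $D_j\le D_i$ for all $i$. Also, $\sum_iw_i(x_{n+1})=1$ whenever some $D_i<0$. Comparing $D_j$ with $0$, $D_{j+1}$ and $D_{j-1}$ shows that an active $j$ satisfies
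\begin{align}
M_{j+1}&<4M_{j-1},\label{eq:A}\\
M_j&\le4M_{j-1}+\epsilon n&&\text{if }M_{j+2}=0,\label{eq:B}\\
M_{j-1}&\ge4(M_{j-2}-\epsilon n)&&\text{if }M_j=0.\label{eq:C}
\end{align}
By \eqref{eq:A}, index $0$ is never active, and $j$ can be active only once $M_{j-1}>0$. Let $n_j$ be the first step at which $j\ge1$ is active, and let $a_j=M_{j-1}(n_j)$. We prove the following statement by induction.

\begin{quote}
$(H_j)$ The step $n_j$ is finite, $a_j\ge1$, and no index $i\le j-2$ is active at any step $n\ge n_j$. At $n=n_j$ we have $\sum_iM_i=n_j$, $\ \sum_{i\le j-2}M_i\le a_j$, and $M_{j-2}\le a_j/2$.
\end{quote}

At step $1$ we have $D_1<0$, and only index $1$ can be active. So $n_1=a_1=1$ and $(H_1)$ holds.

Assume $(H_j)$ and consider a finite $n$ with $n_j\le n\le n_{j+1}$. Then $M_i(n)=0$ for $i>j$. Apply \eqref{eq:B} at the last step before $n$ at which $j-1$ was active, and likewise for $j$. An index that has not been active has mass at most $1$. In all cases,
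\[
M_{j-1}\le4M_{j-2}+\epsilon n+1\le3a_j+\epsilon n,\qquad M_j\le4M_{j-1}+\epsilon n+1\le13a_j+5\epsilon n .
\]
If $\sum_iM_i(n)=n$, it follows that $n\le17a_j+6\epsilon n$, so $n\le20a_j$. Then $D_j\le4^{-j}(\epsilon n-a_j)<0$, and therefore $\sum_iM_i(n+1)=n+1$. By induction on $n$, the total mass equals $n$ throughout this range, and $n_{j+1}\le20a_j$.

At step $n_{j+1}$ we have $M_{j-1}\ge a_j$. Applying \eqref{eq:C} to index $j+1$ gives
\[
a_{j+1}\ge4(M_{j-1}-20\epsilon a_j)\ge(4-80\epsilon)M_{j-1}\ge2M_{j-1}\ge2a_j .
\]
Hence $M_{j-1}\le a_{j+1}/2$ and $\sum_{i\le j-1}M_i\le a_j+M_{j-1}\le a_{j+1}$. From this step on, $M_j\ge2a_j\ge4M_{j-2}$, so by \eqref{eq:A} index $j-1$ is never active again. This proves $(H_{j+1})$.

The last display also gives $n_j\ge a_j\ge(4-80\epsilon)^{j-1}$. For $n_j\le n<n_{j+1}$, the point $x_{n+1}$ has $w_{j-1}+w_j=1$, so $\norm{x_{n+1}}^2\ge4^{-j}/2$. Therefore, for all $n\ge1$,
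\[
\rho(x_{n+1})\ge\frac\epsilon{16}\,n^{-\ln4/\ln(4-80\epsilon)} .
\]
For small enough $\epsilon$ we have $\ln4/\ln(4-80\epsilon)\le\nu$. \qed

\section{Proof of Theorem~\ref{th:stoch}}\label{app:stoch}

Normalize $\alpha=G=1$. The equilibrium $x^\star$ exists by Theorem~\ref{th:main}(c). For $u\in\XX$ let
\[
V_n(u)=h_n(u)-h_n(x_{n+1})\ge\tfrac12\norm{x_{n+1}-u}^2 .
\]
By Lemma~\ref{lm:basic}(ii), for $n\ge2$,
\begin{equation}\label{eq:step}
V_n(u)\le(1-\eta_n)V_{n-1}(u)+\eta_n\bigl(f_n(u)-f_n(x_n)\bigr)+\eta_n\xi_n(u)+\eta_n^2/2,
\end{equation}
where $\xi_n(u)=g_n(u)-g_n(x_n)-f_n(u)+f_n(x_n)$. Since $|g_n(u)-g_n(x_n)|\le\norm{u-x_n}$, Hoeffding's lemma gives, for $\FF_{n-1}$-measurable $u$ and real $t$,
\begin{equation}\label{eq:hoeff}
\E\bigl[e^{t\xi_n(u)}\mid\FF_{n-1}\bigr]\le e^{t^2\norm{u-x_n}^2/2}\le e^{t^2V_{n-1}(u)} .
\end{equation}
The noise is scalar, which is why no covering argument is needed. Below, the recursion for exponential moments is in the style of \citet{harvey2019}. The comparison with earlier iterates adapts the analyses of stochastic gradient descent by \citet{shamir2013} and \citet{jain2019}.

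\subsection{Distance to the Equilibrium}

Let $v_1=1$ and $v_n=(1-\gamma\eta_n)v_{n-1}+\eta_n^2$.

\begin{lemma}\label{lm:mgf}
For all $n\ge1$, $\ \E\exp\bigl(V_n(x^\star)/(4v_n)\bigr)\le e$ and $v_n\le2r_n$.
\end{lemma}
\begin{proof}
Write $V_n=V_n(x^\star)$ and $s_n=4v_n$. The first claim holds for $n=1$ because $V_1\le1/2$. For $n\ge2$, combining \eqref{eq:drift}, \eqref{eq:step} and \eqref{eq:hoeff} gives
\[
\E\bigl[e^{V_n/s_n}\mid\FF_{n-1}\bigr]\le\exp\Bigl(a\,\frac{V_{n-1}}{s_{n-1}}+\frac{\eta_n^2}{2s_n}\Bigr),\qquad a=\Bigl(1-\gamma\eta_n+\frac{\eta_n^2}{s_n}\Bigr)\frac{s_{n-1}}{s_n}.
\]
Both choices of $p$ satisfy $\gamma\eta_n\le2/3$, so $s_{n-1}\le3s_n$. Hence
\[
a+\frac{\eta_n^2}{2s_n}\le\frac{(1-\gamma\eta_n)s_{n-1}+\frac72\eta_n^2}{s_n}\le1 .
\]
In particular $a\in[0,1]$. Jensen's inequality and the induction hypothesis give $\E e^{aV_{n-1}/s_{n-1}}\le e^a$, which proves the first claim.

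For $p=1$, we have $v_n\le\sum_{k\le n}k^{-2}\bigl(\frac{k+1}{n+1}\bigr)^\gamma\le2r_n$. For $p=2/\gamma$, induction gives $v_n\le p^2/(n+p-1)\le r_n$, using $(1-\frac2t)\frac1{t-1}+\frac1{t^2}\le\frac1t$ with $t=n+p-1$.
\end{proof}

For $N/2\le n\le N$ we have $r_n\le2r_N$. Markov's inequality then gives, for $\ell>0$,
\begin{equation}\label{eq:tail}
\Pr\bigl(V_n(x^\star)>16r_N(1+\ell)\bigr)\le e^{-\ell}.
\end{equation}
Taking $n=N-1$ and $\ell=\ln(1/\delta)$ proves the first bound of the theorem.

\subsection{Error of the Last Policy}

Let $\Delta(x)=F(x^\star,x)-F(x^\star,x^\star)\ge\frac12\norm{x-x^\star}^2$. By \eqref{eq:cross},
\begin{equation}\label{eq:compare}
\bigl|F(x,u)-F(x,x)-\Delta(u)+\Delta(x)\bigr|\le\theta\norm{x-x^\star}\norm{x-u}.
\end{equation}
Taking $u=b(x)$, $s=\norm{x-x^\star}$ and $t=\norm{u-x^\star}$, we get
\begin{equation}\label{eq:rhoDelta}
\rho(x)\le\Delta(x)-t^2/2+\theta s(s+t)\le\Delta(x)+(\theta+\theta^2/2)s^2\le(1+\theta)^2\Delta(x).
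\end{equation}
It remains to bound $\Delta(x_N)$.

Let $m_0=\lceil N/2\rceil+1$, $W=\{m_0,\dots,N\}$ and $\eta=\eta_N$. Then $\eta\le\eta_n\le2\eta$ on $W$, $\ |W|\eta\ge1/3$, and $\eta\le r_N$. Put $\ell=\ln(3N/\delta)\ge1$ and $U=32r_N\ell$. We consider the pairs $(m,u)=(m,x_m)$ for $m\in W$, and the pair $(m_0,x^\star)$. For each pair write $k=N-m+1$.

By \eqref{eq:hoeff}, for every $q>0$ the process $\exp\sum_{n=m}^t\bigl(q\eta_n\xi_n(u)-q^2\eta_n^2V_{n-1}(u)\bigr)$ is a nonnegative supermartingale in $t$. Take $q=1/(8k\eta^2)$. By the maximal inequality, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:mart}
\sum_{n=m}^t\eta_n\xi_n(u)\le\frac1{2k}\sum_{n=m}^tV_{n-1}(u)+8k\eta^2\ell\qquad\text{for all }m\le t\le N .
\end{equation}
By \eqref{eq:tail} and a union bound, with probability at least $1-\delta$, \eqref{eq:mart} holds for every pair and $V_{n-1}(x^\star)\le U$ for every $n\in W$. We work on this event. There $\norm{x_n-x^\star}^2\le2U$ on $W$, so \eqref{eq:compare} gives
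\[
f_n(u)-f_n(x_n)\le\Delta(u)-\Delta(x_n)+4\theta U\qquad(n\in W).
\]

Put $\varepsilon=8\theta U+10\eta\ell$ and $\bar V=\max_{m-1\le t\le N}V_t(u)$. Summing \eqref{eq:step} with $1-\eta_n\le1$, and using \eqref{eq:mart}, we obtain for $m-1\le t\le N$
\[
V_t(u)+\sum_{n=m}^t\eta_n\bigl(\Delta(x_n)-\Delta(u)\bigr)\le V_{m-1}(u)+k\eta\varepsilon+\bar V/2 .
\]
Suppose the pair satisfies $\Delta(u)\le\Delta(x_n)$ for all $m\le n\le N$. Then the sum is nonnegative, so $\bar V\le2(V_{m-1}(u)+k\eta\varepsilon)$. Taking $t=N$ now gives
\begin{equation}\label{eq:suffix}
\frac1k\sum_{n=m}^N\bigl(\Delta(x_n)-\Delta(u)\bigr)\le\frac{2V_{m-1}(u)}{k\eta}+2\varepsilon .
\end{equation}

For the pair $(m_0,x^\star)$, this shows $\min_{n\in W}\Delta(x_n)\le6U+2\varepsilon$. Let $E_j$ be the minimum of $\Delta(x_n)$ over the last $\min\{2^j,|W|\}$ indices of $W$. If $E_{j+1}<E_j$, choose $m$ attaining $E_{j+1}$, so that $2^j<k\le2^{j+1}$. Then \eqref{eq:suffix} applies to $(m,x_m)$, for which $V_{m-1}(x_m)=0$. All its summands are nonnegative, and at least half are at least $E_j-E_{j+1}$. Thus $E_j\le E_{j+1}+4\varepsilon$ for every $j$, and
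\[
\Delta(x_N)=E_0\le6U+\bigl(2+4\lceil\log_2N\rceil\bigr)\varepsilon\le C(1+\theta)\,r_N\,\ell\ln N .
\]
Together with \eqref{eq:rhoDelta}, this proves the second bound. \qed

\end{document}
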